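\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\clip}{clip}

\title{Optimal Estimation of All Moments\\ under Differential Privacy in the Add-Remove Model}
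\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal mean squared error for releasing all moments of a dataset up to order $k$ under $\eps$-differential privacy in the add-remove model.
For records in $[0,1]^d$, the B\'ezier mechanism of Takakura, Liew and Hasegawa has error $2(k+1)^d/\eps^2$ on its worst moment.
We show that for each fixed $d$ the optimum is $\Theta((\log\log k)^{2d+1}/\eps^2)$, and we attain it while keeping the error of the highest moment at exactly $2/\eps^2$.
For records in the Euclidean unit ball and moments in all directions, the optimum is
$\Theta(d^{3/2}\log(1+k/\sqrt d)\log(1+k)/\eps^2)$, with absolute constants for all $d\ge2$ and $k\ge1$.
Both lower bounds follow from one multiscale entropy inequality. They hold for arbitrary mechanisms, and in the swap model as well.
For a single moment tensor, our mechanism attains the optimal injective-norm error $\Theta(d\log(1+k)/\eps)$, which answers a question of d'Orsi, Novikov and McKelvie.
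\end{abstract}

\section{Introduction}
Counts, means, covariances, skewness and kurtosis are all functions of the moments of a dataset.
A curator who publishes the moments once under differential privacy (DP)~\citep{dmns} lets analysts compute any such statistic at no further privacy cost.
In the \textit{add-remove model}, the moment of order zero, which is the size of the dataset, must be protected along with the others. In the \textit{swap model} it is public.

\citet{tlh} introduced the B\'ezier mechanism for this task, extending the mean estimator of \citet{ksw}.
It adds Laplace noise in the Bernstein basis and yields the optimal high-privacy constant for variance and covariance.
It also releases every moment up to order $k$ while giving the highest one mean squared error (MSE) $2/\eps^2$, as if that moment were released alone.
The lower moments are much less accurate, however. For records in $[0,1]^d$, the count has MSE $2(k+1)^d/\eps^2$, while the lower bound in that work does not grow with $k$ or $d$.

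This leaves the main question about moment release open:
\emph{How much harder is it to release all moments than to release one?}

We answer it up to constant factors for the two standard domains, the cube and the Euclidean ball.
On the cube the extra cost is unbounded, but it is only a power of $\log\log k$.
On the ball, the optimal MSE is of order $dk\log(1+k)/\eps^2$ until $k$ reaches $\sqrt d$, and it grows polylogarithmically in $k$ from there on.

Our results are the following.
\begin{itemize}
\item For mixed moments on $[0,1]^d$ with $d$ fixed, the minimax MSE is $\Theta((\log\log k)^{2d+1}/\eps^2)$ (Theorems~\ref{thm:lower} and~\ref{thm:cube}). Our mechanism is unbiased and matches the B\'ezier mechanism exactly on the highest moment.
\item For moment tensors on the unit ball, the minimax MSE per direction is
\[
\Theta\bigl(d^{3/2}\log(1+k/\sqrt d)\log(1+k)/\eps^2\bigr),
\]
uniformly in $d\ge2$ and $k\ge1$ (Theorems~\ref{thm:lower} and~\ref{thm:ball}). On both domains, the add-remove and swap models have the same rate.
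\item We prove a general lower-bound inequality for pure DP in which the contributions of different scales add up (Lemma~\ref{lem:multi}).
\item For one moment tensor, we obtain the optimal injective-norm error in both $d$ and $k$, and we match all three lower bounds of \citet{dnm} (Theorem~\ref{thm:tensor}).
\end{itemize}

\subsection{Other Related Work}
\paragraph{Moment Estimation}
\citet{tak} finds instance-optimal constants for the mean, variance and covariance.
\citet{dnm} settle pure-DP covariance release in all Schatten norms, following the Frobenius-norm result of \citet{nik}. For a tensor of fixed higher order, they prove lower bounds and leave a matching algorithm open.
\citet{mmrs} and \citet{dhz} use noisy Chebyshev moments to build synthetic data, with error measured on Lipschitz or smooth queries.

\paragraph{Linear Queries}
Moments are linear queries, so the geometric theory of \citet{ht}, \citet{bdkt} and \citet{ntz} applies. It loses factors that are polylogarithmic in the size of the workload, and on the cube these exceed the answer itself.
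Our upper bounds combine Gaussian factorization mechanisms~\citep{enu} with the sparse Laplace smoothing of \citet{zou}.

\paragraph{Counting}
We show that $k$ moments on an interval behave like $\log k$ prefix counts. The binary tree mechanism for prefix counts is due to \citet{dnpr} and \citet{css}, and tight lower bounds were recently proved by \citet{bdl} and \citet{hl}. The counting bound implicit in our proof for $d=1$ is therefore known.
For fixed $d\ge2$, the ball instead resembles counting on a tree of depth about $\log k$, studied by \citet{gkkmw}. Our proofs do not use these lower bounds.

\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. A subscript lists parameters on which $C$ may depend.
The Euclidean norm of a vector and the Frobenius norm of a tensor are denoted by $|\cdot|$. The law $\Lap(1)$ has density $e^{-|z|}/2$.
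For random vectors, $U\approx_\eta U'$ means that $\Pr[U\in S]$ and $\Pr[U'\in S]$ are within a factor $e^\eta$ of each other for every Borel set $S$.
This relation is preserved by post-processing, and its parameters add along chains.
Throughout,
\[
\Gamma:=\sqrt d\,\log(1+k/\sqrt d).
\]

\section{Problem Setting}
A dataset $D$ is a finite multiset of records.
\begin{definition}[Differential Privacy]
An estimator $\mathcal A$ is $\eps$-DP if $\mathcal A(D)\approx_\eps\mathcal A(D')$ for all neighboring $D,D'$.
In the \textbf{add-remove model}, neighbors differ by inserting one record. In the \textbf{swap model}, they differ by replacing one record.
\end{definition}
An $\eps$-DP estimator in the add-remove model is $2\eps$-DP in the swap model.
We therefore prove upper bounds in the first model and lower bounds in the second.
We study two problems.
\begin{itemize}
\item \textbf{Cube.} Records lie in $[0,1]^d$. The estimator outputs a number $\hat\mu_\alpha$ for each mixed moment $\mu_\alpha(D)=\sum_{x\in D}x^\alpha$, $\alpha\in\{0,\dots,k\}^d$. This is the setting of \citet{tlh}. The error on $D$ is
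\[
\max_\alpha\ \E(\hat\mu_\alpha-\mu_\alpha(D))^2 .
\]
\item \textbf{Ball.} Records lie in the unit ball of $\R^d$. The estimator outputs a symmetric tensor $\hat\mu_j$ for each $\mu_j(D)=\sum_{x\in D}x^{\otimes j}$, $0\le j\le k$. The error on $D$ is
\[
\max_j\ \sup_{|u|=1}\ \E\ip{\hat\mu_j-\mu_j(D)}{u^{\otimes j}}^2 .
\]
\end{itemize}
A symmetric multilinear map on a Euclidean space attains its norm on the diagonal~\citep{ban}. Hence the second error is also the largest MSE of a mixed moment $\sum_{x\in D}\ip{u_1}{x}\cdots\ip{u_j}{x}$ with unit vectors $u_1,\dots,u_j$.

In either problem, $R(\hat\mu,n_0)$ denotes the supremum of the error over datasets with at least $n_0$ records. Our bounds hold for every $n_0$. Moments divided by the size of the dataset are treated in Section~\ref{sec:ext}.

\section{Lower Bounds for Moment Estimation}\label{sec:lower}
\begin{theorem}[Lower bound]\label{thm:lower}
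Let $0<\eps\le1$, and let $\hat\mu$ be $\eps$-DP in the add-remove or swap model.
\begin{enumerate}
\item[(a)] On the cube, for $d\ge1$ and $k\ge16$,
\[
R(\hat\mu,n_0)\gtrsim_d\frac{(\log\log k)^{2d+1}}{\eps^2}.
\]
\item[(b)] On the ball, for $d\ge2$ and $k\ge1$,
\[
R(\hat\mu,n_0)\gtrsim\frac{d^{3/2}\log(1+k/\sqrt d)\log(1+k)}{\eps^2}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower} and rests on two lemmas.
By a \emph{query} we mean one of the functions $x^\alpha$ with $\alpha\ne0$ on the cube, or $\ip ux^j$ with $|u|=1$ and $1\le j\le k$ on the ball.
Let $\cV$ be the span of the queries, and let $\delta_x\in\cV^*$ be evaluation at $x$.
The first lemma is a form of the standard reduction to data-independent noise~\citep{bdkt,enu}.

\begin{lemma}\label{lem:additive}
Suppose that $\hat\mu$ is $\eps$-DP in the swap model and $R(\hat\mu,n_0)\le\cR<\infty$. Then there is a random $Z\in\cV^*$ such that $\E Z(f)^2\le\cR$ for every query $f$, and $Z+\delta_x\approx_\eps Z$ for every record $x$.
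\end{lemma}

\begin{lemma}[Multiscale inequality]\label{lem:multi}
Let $0<\eps\le2$. Let $Z\in\cV^*$ have finite second moments and satisfy $Z+\delta_x\approx_\eps Z$ for every record $x$.
Let $X$ be a random record with values in a set $\mathcal X_0$.
For each $l$ in a finite set $\cL$ of integers, let $\psi_l$ be a vector of functions in $\cV$. Define
\[
b_l=\E|\psi_l(X)|^2,\qquad e_l=\E|Z(\psi_l)|^2,\qquad
\kappa_l=\sup_{x\in\mathcal X_0}\log\E\cosh\Bigl(\sum_{i\in\cL,\ i\ge l}\ip{\psi_i(x)}{\psi_i(X)}\Bigr).
\]
Suppose that $b_+:=\sum_lb_l\ge16$, and that the real numbers $n_l\ge1$ are nondecreasing in $l$ and satisfy $n_l\kappa_l\le b_l/4$. Then
\[
\sum_{l\in\cL}\frac{e_l}{n_l}\ \ge\ \frac{b_+^3}{2^{11}\eps^2}.
\]
\end{lemma}
To prove it, we add random records with random signs to the noise and follow the growth of entropy.
Privacy bounds the initial growth rate. If the noise is small, level $l$ contributes about $b_l$ per step during the first $n_l$ steps.
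Entropy is concave in the number of steps, so all these contributions must be present in the initial rate, even when the $n_l$ are of very different sizes.

\section{Optimal Mechanism for the Cube}\label{sec:cube}
\subsection{Gaussian Noise with Sparse Laplace Smoothing}
Both of our mechanisms use the following noise. The scalar estimate behind it is the Gaussian case of the smoothing principle of \citet{zou}.
\begin{lemma}\label{lem:noise}
Let $V=V_1V_2$ be a matrix, where every column of $V_2$ has norm at most $1$, and let $\sigma\ge1$.
Let $G$ be standard Gaussian. Independently, let $\xi$ have independent coordinates, each drawn from $\Lap(1)$ with probability $e^{-\sigma^2}$ and equal to $0$ otherwise.
Then $W=\sigma V_1G+V\xi$ has mean zero, and for all vectors $\lambda$ and $q$,
\[
W+V\lambda\approx_{4\|\lambda\|_1}W,\qquad
\Var\ip qW=\sigma^2|V_1^\top q|^2+2e^{-\sigma^2}|V^\top q|^2 .
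\]
\end{lemma}
Appendix~\ref{app:noise} gives a short proof. To apply the lemma, we must write the contribution of each record as $V\lambda$ with $\|\lambda\|_1$ bounded.
The representation has to be exact, because a rounding error would grow with the size of the dataset.

\subsection{Piecewise Bernstein Expansion}
Let $N=\lceil\log_2(2k)\rceil$. Split $[0,1]$ into the cells $J_i=[1-2^{-i},1-2^{-i-1})$ for $0\le i<N$, and $J_N=[1-2^{-N},1]$.
For $x\in J_i$, define the local coordinate $y\in[0,1/2]$ by
\[
x=1-2^{-i}+2^{-i}y\quad(i<N),\qquad x=1-y/k\quad(i=N).
\]
Let $B^j_p(t)=\binom jpt^p(1-t)^{j-p}$ be the Bernstein basis, with $B^j_p=0$ for $p>j$. The binomial theorem gives, for $0\le j\le k$,
\begin{equation}\label{eq:expand}
x^j=\sum_{p=0}^kV_{j,(i,p)}\,y^p,\qquad
V_{j,(i,p)}=\begin{cases}B^j_p(2^{-i})&(i<N),\\[2pt] \binom jp(-1/k)^p&(i=N).\end{cases}
\end{equation}
The weights $y^p$ sum to at most $2$, whatever the value of $k$. The Bernstein basis now appears in the reconstruction matrix, whereas the B\'ezier mechanism uses it to encode the record.

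\begin{lemma}\label{lem:factor}
The rows of $V$ have squared norm $O(N)$. Moreover, $V=V_1V_2$, where the rows of $V_1$ have norm $O(\log N)$ and the columns of $V_2$ have norm at most $1$.
\end{lemma}
The proof is in Appendix~\ref{app:factor}. The columns with $p\ge1$ together cost only a constant, and the columns with $p=0$ give averages of prefix counts over the cells.

\begin{algorithm}[h]
\caption{Optimal Moment Estimation on the Cube}\label{alg:cube}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$ in $[0,1]^d$, privacy budget $\eps$, order $k\ge16$.
\STATE Draw $W$ as in Lemma~\ref{lem:noise} for $V^{\otimes d}=V_1^{\otimes d}V_2^{\otimes d}$, with $\sigma^2=d\log N$.
\STATE Draw $\zeta\sim\Lap(1)$ independently.
\STATE Output $\hat\mu_\alpha=\mu_\alpha(D)+\eps^{-1}\bigl(\zeta+20\cdot2^d\,(W_\alpha-W_{(k,\dots,k)})\bigr)$ for every $\alpha$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimality on the cube]\label{thm:cube}
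Algorithm~\ref{alg:cube} is unbiased and $\eps$-DP in the add-remove model. For an absolute constant $C$,
\[
R(\hat\mu,0)\le\frac{C^d(\log\log k)^{2d+1}}{\eps^2}.
\]
The highest moment $\mu_{(k,\dots,k)}$ has MSE exactly $2/\eps^2$.
\end{theorem}
Appendix~\ref{app:cube} contains the proof. For fixed $d$, the bound matches Theorem~\ref{thm:lower}(a), and the number of arithmetic operations needed to generate the noise is polynomial in $k$.
A record $x$ spends $\eps x^{(k,\dots,k)}$ of its budget on the highest moment. What remains is enough for all the differences $x^\alpha-x^{(k,\dots,k)}$.

\section{Optimal Mechanism for the Ball}\label{sec:ball}
Lift each record to the sphere $S^d\subset\R^{d+1}$ by $\bar x=(x,\sqrt{1-|x|^2})$.
Since $|\bar x|=1$, the tensor $\bar x^{\otimes j}$ is obtained from $\bar x^{\otimes(j+2s)}$ by taking $s$ partial traces.
The next lemma bounds how much this operation amplifies noise.

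\begin{lemma}\label{lem:trace}
Let $d\ge2$, $u\in S^d$ and $0\le2s\le j/\sqrt d$. The symmetric tensor that represents the homogeneous polynomial $z\mapsto\ip uz^j|z|^{2s}$ on $\R^{d+1}$ has squared Frobenius norm at most $2$.
\end{lemma}
The proof is in Appendix~\ref{app:trace}.
Say that an order $j'$ \emph{covers} $j$ if $j'-j$ is even and $j\le j'\le j(1+1/\sqrt d)$.
Build a set $J$ by repeatedly adding the largest element of $\{0,\dots,k\}$ that is not yet covered. We will see that $|J|\lesssim\Gamma$. Only the tensors of these orders are perturbed.

Fix also a set $\cN\subset S^d$ that is within geodesic distance $1/(2k)$ of every point of $S^d$. By the usual volume bound, we may take $|\cN|\le(8k)^{d+1}$.

\begin{algorithm}[h]
\caption{Optimal Moment Estimation on the Ball}\label{alg:ball}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$ in the unit ball of $\R^d$, privacy budget $\eps$, order $k$.
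\STATE Let $\Phi(z)=|J|^{-1/2}(z^{\otimes j})_{j\in J}$, a vector in the direct sum of the spaces of symmetric tensors.
\STATE Draw $W$ as in Lemma~\ref{lem:noise}, with $V_1=I$, $V_2=(\Phi(a))_{a\in\cN}$ and $\sigma^2=(d+1)\log(8k)$.
\STATE Compute $(\tilde\mu_j)_{j\in J}=|J|^{1/2}\bigl(\sum_{x\in D}\Phi(\bar x)+8W/\eps\bigr)$.
\STATE For each $j\le k$, choose $j+2s\in J$ covering $j$. Take $s$ partial traces of $\tilde\mu_{j+2s}$, restrict to the first $d$ coordinates, and output the result as $\hat\mu_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimality on the ball]\label{thm:ball}
For $d\ge2$ and $k\ge1$, Algorithm~\ref{alg:ball} is unbiased and $\eps$-DP in the add-remove model, and
\[
R(\hat\mu,0)\lesssim\frac{d^{3/2}\log(1+k/\sqrt d)\log(1+k)}{\eps^2}.
\]
With $J$ replaced by $\{k\}$, it releases $\mu_k$ alone with MSE $O(d\log(1+k)/\eps^2)$ in each direction.
\end{theorem}
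Appendix~\ref{app:ball} contains the proof. The first bound matches Theorem~\ref{thm:lower}(b).
Comparing the two bounds shows that, on the ball, releasing all orders is harder than releasing the highest one by a factor of at least a constant times $\Gamma$.

\section{Extension to Other Statistics and Norms}\label{sec:ext}
Statistics such as correlation and kurtosis depend on the normalized moments $r_\alpha=\mu_\alpha/\mu_0$. The same rate holds for these, in the normalized error used by \citet{tlh}.
\begin{corollary}\label{cor:norm}
Let $k\ge16$, $0<\eps\le1$ and $n_0\ge1$. On the cube, in either model,
\[
\inf_{\hat r\ \eps\text{-DP}}\ \sup_{|D|\ge n_0}\ \max_\alpha\ |D|^2\,\E(\hat r_\alpha-r_\alpha)^2\ \asymp_d\ \frac{(\log\log k)^{2d+1}}{\eps^2}.
\]
\end{corollary}

We next consider a single tensor, with the error measured in all directions at once.
For a symmetric tensor $T$ of order $k$, let $\|T\|=\sup_{|u|=1}|\ip T{u^{\otimes k}}|$ be the injective norm, and let $\|T\|_*$ be its dual, the projective norm.

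\begin{theorem}\label{thm:tensor}
Let $d\ge2$, $k\ge1$ and $0<\eps\le1$, and let the records lie in the unit ball.
\begin{enumerate}
\item[(a)] In either model, the minimax value of $\E\|\hat\mu_k-\mu_k\|$ is $\Theta(d\log(1+k)/\eps)$.
\item[(b)] Fix $n$ and $\tau$. In the swap model there are $\eps$-DP estimators of $\mu_k/n$ whose expected errors in the projective, Frobenius and injective norms are respectively $O_k(\cdot)$ of
\[
\min\Bigl\{\frac{d^k}{\eps n},\tau\Bigr\},\qquad
\min\Bigl\{\frac{d^{(k+1)/2}}{\eps n},\sqrt{\frac{d\tau}{\eps n}},\tau\Bigr\},\qquad
\min\Bigl\{\frac d{\eps n},\tau\Bigr\}
\]
on every dataset of size $n$ with $\|\mu_k/n\|_*\le\tau$.
\end{enumerate}
\end{theorem}
Both results are proved in Appendix~\ref{app:ext}.
The three rates in (b) equal the lower bounds of \citet[Theorem~1.6]{dnm}.
Their proposed route to a matching algorithm depends on a conjecture about the projective unit ball. Our mechanism does not need that conjecture, and we do not prove it.

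\section{Conclusion}
We have determined the minimax error of private moment release on the cube for every fixed dimension, and on the ball jointly in the dimension and the order.
In both cases, hiding the size of the dataset changes the error by at most a constant factor, while asking for all orders changes it by an unbounded one.

We have not optimized constants, and for small $k$ the B\'ezier mechanism remains the better choice.
Our lower bounds allow arbitrarily large datasets. We leave open the optimal error for all orders at a prescribed dataset size, the exact dependence on $d$ for the cube, and an efficient implementation of Algorithm~\ref{alg:ball}.

\appendix

\section{Auxiliary Results}\label{app:aux}
Let $d\ge2$, let $X$ be uniform on $S^{d-1}$, and let $T$ be its first coordinate.
The density of $T$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. Comparing even moments with those of a Gaussian gives $\E\cosh(bT)\le e^{b^2/(2d)}$.
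The variable $1-T^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. Hence
\begin{equation}\label{eq:cap}
\Pr[1-T^2\le\eta]\le\eta^{(d-1)/2}.
\end{equation}

We use the following classical facts~\citep{ah,sze}.
Let $(Y_{i,h})_{h\le m_i}$ be a basis of the homogeneous harmonic polynomials of degree $i$, orthonormal for the law of $X$.
These are eigenfunctions of the spherical Laplacian with eigenvalue $-\lambda_i$, where $\lambda_i=i(i+d-2)$.
On the sphere, $\sum_hY_{i,h}(x)Y_{i,h}(x')=m_iP_i(\ip x{x'})$, where $P_i$ is the Gegenbauer polynomial normalized by $P_i(1)=1$. We have $tP_0=P_1$ and
\begin{equation}\label{eq:rec}
tP_i(t)=\frac{i+d-2}{2i+d-2}P_{i+1}(t)+\frac{i}{2i+d-2}P_{i-1}(t)\qquad(i\ge1).
\end{equation}
With sums over $0\le i\le l$ and $i\equiv l\pmod 2$, put
\[
M_l=\sum_im_i=\binom{l+d-1}{d-1},\qquad Q_l=\frac1{M_l}\sum_im_iP_i .
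\]
Then $\E Q_l(T)^2=1/M_l$, and $Q_l$ is the normalized Gegenbauer polynomial of degree $l$ for dimension $d+2$.
In particular, $y(\omega)=Q_l(\cos\omega)$ satisfies
\begin{equation}\label{eq:ode}
y''+d\cot(\omega)\,y'+l(l+d)\,y=0 .
\end{equation}
Laplace's integral formula states that $Q_l(t)=\E(t+\mathrm i\sqrt{1-t^2}\,U)^l$, where $U$ is a coordinate of a uniform point of $S^d$. Therefore
\begin{equation}\label{eq:laplace}
|Q_l(t)|\le\E\bigl(1-(1-t^2)(1-U^2)\bigr)^{l/2}.
\end{equation}

\begin{lemma}\label{lem:envelope}
Let $p(t)=\Pr[|T|\ge|t|]$. For $l\ge1$ and $|t|<1$, we have $Q_l(t)^2\le2/(M_l\,p(t))$.
\end{lemma}
\begin{proof}
We use Sonin's function $F=y^2+(y')^2/(l(l+d))$. It is symmetric about $\pi/2$, and by \eqref{eq:ode} it is nonincreasing on $(0,\pi/2]$.
The spherical mean of $y^2$ is $1/M_l$.
The spherical mean of $(y')^2$ is the Dirichlet energy of a sum of harmonics of degree at most $l$, so it is at most $\lambda_l/M_l$.
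Thus $F$ has mean at most $2/M_l$. On the event $|T|\ge|t|$ we have $F(\arccos T)\ge F(\arccos t)\ge Q_l(t)^2$, which proves the claim.
\end{proof}

Write $t^j=\sum_ia_{j,i}P_i(t)$, and define
\[
\theta_s=\frac{\sqrt d}{s+\sqrt d},\qquad t_i=\frac{\lambda_i}{d-1}.
\]
Then $\sum_{j=1}^k\theta_j\le\Gamma$. For $i\ge1$, we have $i^2/d\le t_i\le\min\{i^2,\ i(1+2i/d)\}$.

\begin{lemma}\label{lem:weights}
For every $i\ge1$, we have $\sum_{1\le j\le6t_i}\theta_j\,a_{j,i}^2\gtrsim\theta_i^2$.
\end{lemma}
\begin{proof}
Let $(N_j)$ be the nearest-neighbor Markov chain on $\{0,1,\dots\}$ that starts at $0$ and has the coefficients in \eqref{eq:rec} as transition probabilities. From $0$ it moves to $1$. Then $a_{j,i}=\Pr[N_j=i]$.

We first locate the hitting time $\tau$ of $i$.
Given $N_j=x$, direct calculation shows that $\lambda_{N_{j+1}}-\lambda_x$ has mean $d-1$ and variance $4\lambda_x$.
The time $\tau$ has exponential tails, and the martingale $\lambda_{N_j}-(d-1)j$ has bounded increments up to $\tau$. Optional stopping gives
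\[
\E\tau=t_i,\qquad (d-1)^2\Var\tau=\E\sum_{j<\tau}4\lambda_{N_j}\le4\lambda_it_i .
\]
So $\Var\tau\le8t_i^2/d$, and $|\tau-t_i|\le6t_i/\sqrt d$ with probability at least $3/4$.

Next we count the visits to $i$ that follow. Start the chain at $i$, and put $h=\lfloor i/(4d)\rfloor$.
The expected increment of $|N_j-i|$ is $1$ at $i$, at most $d/(2i)$ above $i$, and at most $0$ below $i$.
Every upward probability is at least $1/2$, so $N_j-i$ stochastically dominates a simple random walk. Hence $\E|N_{h^2}-i|\ge h/4$.
The expected number of visits to $i$ at times $0,\dots,h^2$ is therefore at least $h/4-h^2d/(2i)\ge h/8$. It is also at least $1$, so it is $\gtrsim1+i/d$.

Let $I=\{j\ge1:|j-t_i|\le7t_i/\sqrt d\}$. Since $h^2\le t_i/\sqrt d$, the strong Markov property gives $\sum_{j\in I}a_{j,i}\gtrsim1+i/d$.
Every $j\in I$ satisfies $j\le6t_i$ and hence $\theta_j\ge\theta_{t_i}/6$. Also $|I|\le14/\theta_{t_i}$. By the Cauchy--Schwarz inequality,
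\[
\sum_{j\in I}\theta_ja_{j,i}^2\gtrsim\theta_{t_i}^2(1+i/d)^2\gtrsim\theta_i^2 ,
\]
where the last step uses $t_i\le i(1+2i/d)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:additive}}
\begin{proof}
The estimates of the moments of positive order define an element of $\cV^*$. Its target is $\sum_{x\in D}\delta_x$, and $\delta_0=0$.
For $n\ge\max\{|D|,n_0\}$, let $\nu_{D,n}$ be the law of the error on the dataset obtained by padding $D$ with zeros to size $n$.

Finite multisets form an abelian semigroup, so the bounded functions on them admit a translation-invariant mean $\mathfrak m$~\citep{day}. Let $\operatorname{Lim}$ be a Banach limit.
For continuous, compactly supported $g$ on $\cV^*$, set
\[
\nu(g)=\mathfrak m_D\operatorname{Lim}_n\nu_{D,n}(g).
\]
This is a positive functional, hence a measure.
The queries span the finite-dimensional space $\cV$, so the $\nu_{D,n}$ have uniformly bounded second moments.
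Applying $\nu$ to cutoff functions shows that it is a probability measure and that $\int z(f)^2\,d\nu(z)\le\cR$ for every query $f$.

The padded versions of $D$ and $D\cup\{x\}$ differ by at most one swap. For $g\ge0$, it follows that $\nu_{D\cup\{x\},n}(g(\cdot+\delta_x))$ and $\nu_{D,n}(g)$ are within a factor $e^\eps$.
By the invariance of $\mathfrak m$, so are $\nu(g(\cdot+\delta_x))$ and $\nu(g)$.
This extends to Borel sets by regularity. Take $Z\sim\nu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:multi}}
\begin{proof}
Label the levels $1,\dots,L$, and write $\psi=(\psi_1,\dots,\psi_L)$.
Let $w=\lfloor b_+/(8\eps)\rfloor$. Then $w\ge1$ and $w\ge b_+/(16\eps)$.
Take a standard Gaussian vector $G$, copies $X_t$ of $X$, and uniform signs $s_t$, all independent of each other and of $Z$. Set
\[
A=Z(\psi)/w+G,\qquad S(n)=\sum_{t=1}^ns_t\psi(X_t).
\]
The subscripts $l$, ${\ge}l$ and ${>}l$ select blocks of coordinates. With $h$ denoting differential entropy, define
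\[
H_l(n)=h\bigl(A_{\ge l}+S_{\ge l}(n)\bigr)-h(A_{\ge l}),\qquad H_{L+1}=0 .
\]
All entropies are finite, because each vector has an independent Gaussian summand and finite second moments.

\textbf{Step 1: concavity.}
The increment $H_l(n+1)-H_l(n)$ is the mutual information between $S_{\ge l}(1)$ and $A_{\ge l}+S_{\ge l}(n+1)$.
By data processing it is nonincreasing in $n$. This is the argument of \citet{kv}. Since $H_l(0)=0$, the ratio $H_l(n)/n$ is nonincreasing.

\textbf{Step 2: privacy.}
For every $x$ we have $Z\pm w\delta_x\approx_{w\eps}Z$, and so $A\pm\psi(x)\approx_{w\eps}A$. Hence
\[
H_1(1)\le\sup_{x,\pm}\KL\bigl(A\pm\psi(x)\,\|\,A\bigr)\le w\eps\le b_+/8 .
\]

\textbf{Step 3: comparison with a Gaussian.}
We use a logarithmic form of the second-moment method for Gaussian mixtures~\citep{is}.
Fix $n$ and $l$, and put $U=G+S(n)$. Let $S$ and $S'$ be independent copies of $S_{\ge l}(n)$, and let $X'$ be an independent copy of $X$.
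The density of $U_{\ge l}$ with respect to the law of $G_{\ge l}$ is $u\mapsto\E_S\exp(\ip Su-|S|^2/2)$. Applying Jensen's inequality twice,
\begin{align*}
\KL(U_{\ge l}\|G_{\ge l})
&=\E_{S',G}\log\E_S\exp\bigl(\ip S{S'+G_{\ge l}}-|S|^2/2\bigr)\\
&\le\E_{S'}\log\E_S\exp\ip S{S'}
=n\,\E_{S'}\log\E_X\cosh\ip{\psi_{\ge l}(X)}{S'}\\
&\le n\log\E_X\bigl(\E_{X'}\cosh\ip{\psi_{\ge l}(X)}{\psi_{\ge l}(X')}\bigr)^n\le n^2\kappa_l .
\end{align*}
We also have the identity $h(U_{\ge l})=h(G_{\ge l})+\frac n2\sum_{i\ge l}b_i-\KL(U_{\ge l}\|G_{\ge l})$.
Subtracting the same identity for $l+1$, whose divergence term is nonnegative, gives
\[
h(U_l\mid U_{>l})\ge h(G_l)+nb_l/2-n^2\kappa_l .
\]

\textbf{Step 4: adding the levels.}
Conditioning on $Z$ can only decrease entropy, so
\[
h\bigl(A_l+S_l(n)\mid A_{>l}+S_{>l}(n)\bigr)\ge h(U_l\mid U_{>l}).
\]
The Gaussian maximum-entropy bound gives $h(A_l\mid A_{>l})\le h(A_l)\le h(G_l)+e_l/(2w^2)$. By the chain rule,
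\[
\frac{H_l(n)}n\ge\frac{H_{l+1}(n)}n+\frac{b_l}2-n\kappa_l-\frac{e_l}{2w^2n}.
\]
Take $n=\lfloor n_l\rfloor\in[n_l/2,n_l]$. By Step 1 and the monotonicity of $n_l$, we may replace $n$ by $\lfloor n_{l+1}\rfloor$ in the first term on the right. Telescoping yields
\[
\frac{b_+}8\ge H_1(1)\ge\sum_l\Bigl(\frac{b_l}4-\frac{e_l}{w^2n_l}\Bigr).
\]
Thus $\sum_le_l/n_l\ge w^2b_+/8\ge b_+^3/(2^{11}\eps^2)$.
\end{proof}

In the rest of this appendix, it suffices to treat the swap model with $\eps\le2$.
We let $\cR=R(\hat\mu,n_0)$, assume that it is finite, and take $Z$ from Lemma~\ref{lem:additive}.
Bounded values of the parameters are handled by
\begin{equation}\label{eq:two}
\cR\gtrsim1/\eps^2 .
\end{equation}
Indeed, let $f(x)=x_1$ and $w=\lceil1/\eps\rceil$. Then $Z(f)+w\approx_3Z(f)$, so $w^2\le2\E Z(f)^2+2\E(Z(f)+w)^2\le2(1+e^3)\cR$.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
\begin{proof}
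Let $N=2^K$ be the largest power of two with $16^{N-1}\le k$, so that $K\asymp\log\log k$. By \eqref{eq:two}, we may assume that $K$ is large in terms of $d$.

\textbf{Step 1: thresholds from moments.}
For $0\le i,t<N$, put $z_i=\exp(-16^{-i}/4)$ and $A_{t,i}=z_i^{16^t}=\exp(-16^{t-i}/4)$.
Let $A_{t,-1}=0$ and $\Delta_{t,s}=A_{t,s}-A_{t,s-1}$. Then $A_{t,i}=\sum_s\Delta_{t,s}\one\{s\le i\}$.
The matrix $\Delta$ is nonnegative, its row sums are at most $1$, and its diagonal entries are at least $e^{-1/4}-e^{-4}>3/4$.
Hence $\|I-\Delta\|_{\infty\to\infty}\le1/2$ and $\|\Delta^{-1}\|_{\infty\to\infty}\le2$.

Identify the grid $\mathcal X_0=\{z_0,\dots,z_{N-1}\}^d$ with $\{0,\dots,N-1\}^d$.
Taking tensor products, we find for each grid point $s$ a function $f_s\in\cV$ that equals $\prod_{c=1}^d\one\{s_c\le i_c\}$ at every grid point $i$.
It is a combination of queries whose coefficients have $\ell_1$ norm at most $2^d$. Therefore $\E Z(f_s)^2\le4^d\cR$.

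\textbf{Step 2: the levels.}
We use integrated Haar functions on boxes of equal volume, a device familiar from the small ball problem~\citep{tal}.
A dyadic box $I\subset\mathcal X_0$ has \emph{shape} $r\in\{0,\dots,K-1\}^d$ if its $c$-th side contains $2^{K-r_c}$ points. Its \emph{level} is $l(I)=\|r\|_1$.
Let $h_I$ be its Haar function, the product over the sides of the function equal to $1$ on the left half, $-1$ on the right half and $0$ elsewhere. Define
\[
\tau_I=\frac{2^d}{|I|}\sum_sh_I(s)f_s .
\]
On the grid, $\tau_I$ is a product of tent functions. It takes values in $[0,1]$, vanishes outside $I$, and has mean $2^{-d}$ on $I$.
The functions $h_I/\sqrt{|I|}$ are orthonormal and $|I|=2^{-l(I)}N^d$. Bessel's inequality applied to $s\mapsto Z(f_s)$ gives
\begin{equation}\label{eq:bessel}
\sum_I2^{-l(I)}\,\E Z(\tau_I)^2\le16^d\cR .
\end{equation}
Let $X$ be uniform on the grid. Take $\cL=\{l:K/2\le l<K\}$ and $\psi_l=(a\tau_I)_{l(I)=l}$, where $a^2=(dK)^{1-d}/2$.
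There are $\binom{l+d-1}{d-1}$ shapes at level $l$, and each contributes at least $4^{-d}a^2$ to $b_l$. So $b_l\gtrsim_d1$ and $b_+\gtrsim_dK$.

\textbf{Step 3: bounding $\kappa_l$.}
Fix a grid point $x$. Let $t_c\in\{0,\dots,K\}$ be the largest $t$ for which the $c$-th coordinates of $x$ and $X$ share a dyadic interval of length $2^{K-t}$.
Each value of the vector $t=(t_c)$ has probability at most $2^{-\|t\|_1}$, and at most $(K+1)^{d-1}$ values have a given sum.

A box of shape $r$ contains both $x$ and $X$ only if $r\le t$ coordinatewise, and there is at most one such box for each shape.
So $g=\sum_{l'\ge l}\ip{\psi_{l'}(x)}{\psi_{l'}(X)}$ vanishes when $\|t\|_1<l$.
If $\|t\|_1=l+i$ with $i\ge0$, the contributing shapes satisfy $t-r\in\{0,\dots,i\}^d$. Since $i+1\le dK$,
\[
0\le g\le a^2(i+1)^d\le(i+1)/2 .
\]
Using $\cosh g-1\le g^2e^g$ and $e^{1/2}<2$, we obtain
\[
\kappa_l\le(K+1)^{d-1}a^4\sum_{i\ge0}2^{-l-i}(i+1)^{2d}e^{(i+1)/2}\lesssim_d2^{-l}K^{1-d}.
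\]

\textbf{Step 4: conclusion.}
For a small enough $\rho>0$ depending only on $d$, the numbers $n_l=\rho2^lK^{d-1}$ satisfy $n_l\kappa_l\le b_l/4$. For large $K$, we also have $n_l\ge1$ and $b_+\ge16$.
Lemma~\ref{lem:multi} and \eqref{eq:bessel} give
\[
\frac{K^3}{\eps^2}\lesssim_d\sum_l\frac{e_l}{n_l}\le\frac{16^da^2\cR}{\rho K^{d-1}}\lesssim_dK^{2-2d}\,\cR .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
\begin{proof}
We must show that $\cR\gtrsim\Gamma d\log(1+k)/\eps^2$. We use the notation of Appendix~\ref{app:aux}, and apply Lemma~\ref{lem:multi} with $X$ uniform on $\mathcal X_0=S^{d-1}$.

\textbf{The noise on harmonics.}
For $1\le i\le k$, let
\[
v_i=\min_j\ \frac1{m_i^2}\sum_h\E Z\bigl(|x|^{j-i}Y_{i,h}(x)\bigr)^2,
\]
where $i\le j\le k$ and $j\equiv i\pmod2$. Let $\tilde Y_{i,h}=|x|^{j-i}Y_{i,h}\in\cV$ for a minimizing $j$. For unit $u$,
\[
\ip ux^j=\sum_i\frac{a_{j,i}}{m_i}\sum_hY_{i,h}(u)\,|x|^{j-i}Y_{i,h}(x).
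\]
Apply $Z$, square, and average over $u$. Orthonormality gives $\sum_{i\ge1}a_{j,i}^2v_i\le\cR$ for $1\le j\le k$.
Multiply by $\theta_j$, sum over $j$, and use Lemma~\ref{lem:weights}:
\begin{equation}\label{eq:weighted}
\sum_{i\ge1:\ 6t_i\le k}\theta_i^2v_i\lesssim\Gamma\cR .
\end{equation}

\textbf{The levels.}
In Cases 1 and 2 below, we choose a set $\cL$ of odd integers $l$ with $6t_l\le k$, and weights $b_l>0$. We then put
\[
\psi_l=\sqrt{b_l/M_l}\ \bigl(\tilde Y_{i,h}\bigr)_{i\le l\text{ odd},\ h\le m_i},\qquad
g_l=\sum_{l'\in\cL,\ l'\ge l}b_{l'}Q_{l'} .
\]
On the sphere, $\ip{\psi_l(x)}{\psi_l(x')}=b_lQ_l(\ip x{x'})$. So $\E|\psi_l(X)|^2=b_l$ and $\kappa_l\le\E\cosh g_l(T)-1$.
In both cases, $b_l$ is nonincreasing and $M_l$ at least doubles from one level to the next. By the triangle inequality in $L^2$,
\begin{equation}\label{eq:l2}
\E g_l(T)^2\lesssim b_l^2/M_l .
\end{equation}
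We will show that $\kappa_l\lesssim b_l^2/M_l$. For a small absolute constant $\rho$, the nondecreasing sequence $n_l=\rho M_l/b_l$ then satisfies $n_l\kappa_l\le b_l/4$.
We have $e_l=(b_l/M_l)\sum_{i\le l\text{ odd}}m_i^2v_i$. Provided that $n_l\ge1$ and $b_+\ge16$, Lemma~\ref{lem:multi} gives
\begin{equation}\label{eq:master}
\frac{b_+^3}{\eps^2}\lesssim\sum_{i\text{ odd}}v_i\sum_{l\in\cL,\ l\ge i}\frac{b_l^2m_i^2}{M_l^2}.
\end{equation}
Let $k_0$ be a sufficiently large absolute constant.

\textbf{Case 1: $k\ge\max\{k_0,d^4\}$.}
Consider the odd integers $l\in[k^{1/3},\sqrt{k/6}]$. They satisfy $6t_l\le k$ and $l\ge d$, and hence $M_{l+2}\le4M_l$.
Between the smallest and the largest of them, $M_l$ grows by a factor of at least $(ck^{1/6})^{d-1}$, for an absolute $c>0$.
Start $\cL$ with the smallest, and repeatedly add the next one at which $M_l$ has at least doubled.
Each step multiplies $M_l$ by at most $8$, so $|\cL|\gtrsim d\log k$.
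Take $b_l=1/12$. Then $b_+\gtrsim d\log k$, and both $b_+\ge16$ and $n_l\ge1$ hold for large $k_0$.

The variable $p=p(T)$ is uniform on $(0,1)$. By Lemma~\ref{lem:envelope} and $|Q_l|\le1$,
\[
|g_l(T)|\le\frac1{12}\sum_{r\ge0}\min\Bigl\{1,\sqrt{\frac{2^{1-r}}{M_lp}}\Bigr\}
\le\frac12+\frac12\max\Bigl\{0,\log\frac1{M_lp}\Bigr\}.
\]
When $p\ge1/M_l$, this gives $\cosh g_l-1\le g_l^2$.
The event $p<1/M_l$ contributes at most $e^{1/2}\int_0^{1/M_l}(M_lp)^{-1/2}\,dp\lesssim1/M_l$ to $\E\cosh g_l(T)$.
With \eqref{eq:l2}, we get $\kappa_l\lesssim b_l^2/M_l$.

Next,
\[
\frac{m_i}{M_i}=1-\frac{i(i-1)}{(i+d-1)(i+d-2)}\lesssim\frac d{i+d}\le\sqrt d\,\theta_i .
\]
The inner sum in \eqref{eq:master} decays geometrically, so it is $O(d\theta_i^2)$.
By \eqref{eq:weighted}, $(d\log k)^3/\eps^2\lesssim d\Gamma\cR$. Since $\Gamma^2\lesssim d\log^2k$, this gives $\cR\gtrsim\Gamma d\log k/\eps^2$.

\textbf{Case 2: $k_0\le k<d^4$.}
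Here $d>k_0^{1/4}$ is large. Put
\[
L=\min\{k/18,\ d^{3/4}\},\qquad \Gamma'=\sqrt d\log(1+L/\sqrt d),\qquad \beta=\frac{d\log(1+L)}{24\,\Gamma'} .
\]
Then $\log L\asymp\log k$. Also $\Gamma'\asymp\Gamma$: this follows from concavity if $L=k/18$, and otherwise both are of order $\sqrt d\log d$.
For $1\le l\le L$, we have $6t_l\le18l\le k$ and $M_{l+2}\ge2M_l$.

Let $\cL$ consist of the odd integers in $[25,L]$, and take $b_l=\beta\theta_l$.
Since $\Gamma'\gtrsim\min\{L,\sqrt d\}$ is large, $\sum_{l\in\cL}\theta_l\asymp\Gamma'$. Therefore
\[
b_+\asymp\beta\Gamma\asymp d\log k\lesssim d\log d .
\]
In particular $b_+\ge16$. We have $b_l\ge1$, because $\beta\ge\sqrt d/24$ and $\theta_l\ge d^{-1/4}/2$. We have $n_l\ge1$, because $M_l\ge d^{25}/25!$.

To bound $\kappa_l$, let $\delta=d^{-0.08}$. For $|t|<1$, put $s=\max\{|t|,\delta\}$ and $q=1-(1-s^2)^2$.
By \eqref{eq:cap} in dimension $d+1$, the variable $U$ in \eqref{eq:laplace} satisfies $\Pr[|U|>s]\le e^{-d\delta^2/2}$. Hence
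\begin{equation}\label{eq:gq}
|g_l(t)|\le\sum_{l'\in\cL}b_{l'}q^{l'/2}+b_+e^{-d\delta^2/2}\le\sum_{l'\in\cL}b_{l'}q^{l'/2}+\frac12 .
\end{equation}
If $|t|\le\delta$, the sum is at most $b_+(2\delta^2)^{25/2}=O(b_+/d^2)$. So $|g_l(t)|\le1$, and $\cosh g_l-1\le g_l^2$.

Suppose now that $|t|>\delta$. The function $x\mapsto\log(1+(e^x-1)/\sqrt d)$ is convex and vanishes at $0$, so $\log(1+I/\sqrt d)/\log(1+I)$ is nondecreasing in $I$.
For every integer $I\ge2$, it follows that
\[
\sum_{l'\in\cL,\ l'\le I}b_{l'}\le\beta\sqrt d\log\Bigl(1+\frac{\min\{I,L\}}{\sqrt d}\Bigr)\le\frac d{24}\log(1+I)\le\frac d8\sum_{r=2}^I\frac1r .
\]
Since $q^{r/2}$ decreases in $r$, summation by parts gives
\[
\sum_{l'\in\cL}b_{l'}q^{l'/2}\le\frac d8\sum_{r\ge2}\frac{q^{r/2}}r\le\frac d8\log\frac1{1-q}=\frac d4\log\frac1{1-t^2}.
\]
Combining this with \eqref{eq:gq} and the bound on the density of $T$,
\[
\E\bigl[\cosh g_l(T)\,\one\{|T|>\delta\}\bigr]\le2e\sqrt d\,(1-\delta^2)^{d/4-3/2}\le\exp(-d^{0.8})\le\frac1{M_l}.
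\]
The last step uses $M_l\le d^l\le\exp(d^{3/4}\log d)$.
With \eqref{eq:l2} and $b_l\ge1$, we obtain $\kappa_l\lesssim b_l^2/M_l$.

Since $m_i\le M_i$ and $\theta_l\le\theta_i$ for $l\ge i$, the inner sum in \eqref{eq:master} is $O(\beta^2\theta_i^2)$.
By \eqref{eq:weighted}, $b_+^3/\eps^2\lesssim\beta^2\Gamma\cR\asymp b_+^2\cR/\Gamma$. Thus $\cR\gtrsim\Gamma d\log k/\eps^2$.

\textbf{Case 3: $k<k_0$.}
Since $\Gamma\le k$, it suffices to show that $\cR\gtrsim d/\eps^2$. For $d<32$, this is \eqref{eq:two}.
Otherwise, apply Lemma~\ref{lem:multi} with the single level $\psi_1(x)=\sqrt{d/2}\;x$ and $n_1=1$.
Then $b_1=d/2$, $\kappa_1\le b_1^2/(2d)=b_1/4$ and $e_1\le d^2\cR/2$. The lemma gives $\cR\gtrsim d/\eps^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:cube}}
\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
\begin{proof}
The mean and variance are immediate.
Let $v_a=V_1c_a$ be a column of $V$, where $|c_a|\le1$.
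We can write $G=gc_a+G'$ with independent $g\sim N(0,1)$ and $G'\sim N(0,I-c_ac_a^\top)$.
Then $W$ is the sum of $(\sigma g+\xi_a)v_a$ and an independent vector.
It suffices to show that the density $p$ of $\sigma g+\xi_a$ satisfies $|p'|\le4p$. This gives $W+tv_a\approx_{4|t|}W$, and we can shift along the columns one at a time.

Let $\phi$ be the density of $\sigma g$, let $r$ be its convolution with $\Lap(1)$, and put $\eta=e^{-\sigma^2}$.
Then $p=(1-\eta)\phi+\eta r$ and $|r'|\le r$.
For $|z|\le4\sigma^2$ we have $|\phi'(z)|\le4\phi(z)$, which proves the claim in this range.

Otherwise, put $y=|z|/\sigma^2>4$. Jensen's inequality gives $r(z)=\frac12\E e^{-|z-\sigma g|}\ge\frac12e^{-|z|-\sigma}$.
Since $\sigma\ge1$ and $y\le e^{y-2}\le e^{y^2/2-y-2}$,
\[
|\phi'(z)|\le\tfrac y2e^{-\sigma^2y^2/2}\le\tfrac12e^{-\sigma^2(y+2)}\le\eta r(z).
\]
Hence $|p'(z)|\le2\eta r(z)\le2p(z)$.
\end{proof}

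\subsection{Proof of Lemma~\ref{lem:factor}}\label{app:factor}
\begin{proof}
Write $V=[V'\ \ V'']$, where $V'$ contains the columns with $p=0$. Fix a row $j$.

In $V''$, the cell $i=0$ contributes at most $1$ to the squared norm of the row. The cell $i=N$ contributes at most $((1+1/k)^j-1)^2\le(e-1)^2$.
For $1\le i<N$ and $j\ge1$, the standard bound on the largest binomial probability gives
\[
\sum_{p\ge1}B^j_p(2^{-i})^2\le\max_{p\ge1}B^j_p(2^{-i})\lesssim\min\bigl\{j2^{-i},(j2^{-i})^{-1/2}\bigr\}.
\]
The sum over $i$ is $O(1)$, and row $0$ of $V''$ vanishes. So the rows of $V''$ have norm $O(1)$.

Row $j$ of $V'$ has entries $(1-2^{-i})^j$ for $i<N$, followed by $1$. It is nondecreasing with values in $[0,1]$.
Its squared norm is at most $N+1$, and it is a convex combination of indicators of the sets $\{s,\dots,N\}$.
Each such set is a disjoint union of $O(\log N)$ dyadic intervals, and each index lies in $O(\log N)$ dyadic intervals.
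After rescaling, this gives $V'=V_1'V_2'$, where the rows of $V_1'$ have norm $O(\log N)$ and the columns of $V_2'$ have norm at most $1$.
Take $V_1=[V_1'\ \ V'']$ and $V_2=\operatorname{diag}(V_2',I)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}\label{app:cube}
\begin{proof}
The noise has mean zero, and on the highest moment it equals $\zeta/\eps$.
Norms of rows and columns multiply under tensor products. Lemmas~\ref{lem:noise} and~\ref{lem:factor} therefore give
\[
\Var W_\alpha\le d\log N\,(C\log N)^{2d}+2N^{-d}(CN)^d .
\]
As $\log N\asymp\log\log k$, the error bound follows.

For privacy, fix a record $x$. Let $\varphi=(x^\alpha)_\alpha$ and $m=x^{(k,\dots,k)}$.
Define $\Pi v=v-v_{(k,\dots,k)}\one$, where $\one$ is the all-ones vector.
The noise is $E=\eps^{-1}(\zeta\one+20\cdot2^d\,\Pi W)$, and we must show that $E+\varphi\approx_\eps E$.

Let $y_1,\dots,y_d$ be the local coordinates of $x$. By \eqref{eq:expand}, $\varphi=V^{\otimes d}\lambda$ with $\|\lambda\|_1\le\prod_c(1-y_c)^{-1}\le2^d$.
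The column of $V^{\otimes d}$ indexed by $(N,0)$ in every coordinate is $\one$, and $\Pi\one=0$.
Let $\lambda'$ be $\lambda$ with this entry set to zero. Then
\[
\varphi=m\one+\Pi V^{\otimes d}\lambda' .
\]
We claim that $\|\lambda'\|_1\le5\cdot2^d(1-m)$.
If some $x_c\notin J_N$, then $x_c\le1-1/(4k)$. So $1-m\ge1-e^{-1/4}\ge1/5$, and the claim holds.
Otherwise the deleted entry equals $1$. With $Y=\sum_cy_c$ we have $m\le e^{-Y}$, and
\[
\|\lambda'\|_1\le\prod_c(1-y_c)^{-1}-1\le2^d\Bigl(1-\prod_c(1-y_c)\Bigr)\le2^d\min\{1,Y\}\le2^{d+1}(1-m).
\]

Adding $\varphi$ to $E$ is achieved by shifting $\zeta$ by $\eps m$ and shifting $W$ by $\eps V^{\otimes d}\lambda'/(20\cdot2^d)$.
The first shift has privacy cost $\eps m$. By Lemma~\ref{lem:noise} and the claim, the second has cost at most $\eps(1-m)$. The two costs add to at most $\eps$.
\end{proof}

\section{Proofs for Section~\ref{sec:ball}}
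\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}
\begin{proof}
The case $s=0$ is clear, so let $s\ge1$ and $m=j+2s$.
For a homogeneous polynomial $f=\sum_\alpha c_\alpha z^\alpha$ of degree $m$, the squared norm of its symmetric tensor is $\sum_\alpha c_\alpha^2\,\alpha!/m!=f(\partial)f/m!$.
By rotation, take $\ip uz=z_0$, where $z=(z_0,y)$ and $y\in\R^d$. Then $f=\sum_i\binom siz_0^{m-2i}|y|^{2i}$, and the summands share no monomials.
On $\R^d$ we have $\Delta^i|y|^{2i}=4^i\,i!\,(d/2)_i$, where $(\cdot)_i$ is the rising factorial. The squared norm is therefore
\[
\sum_{i=0}^s\binom si^2\frac{(m-2i)!}{m!}\,4^i\,i!\,(d/2)_i
\le\sum_{i\ge0}\frac{(d/2)_i}{i!}\Bigl(\frac{4s^2}{j^2}\Bigr)^i
=\Bigl(1-\frac{4s^2}{j^2}\Bigr)^{-d/2}\le\Bigl(1-\frac1d\Bigr)^{-d/2}\le2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}
\begin{proof}
A polynomial $f$ of degree at most $k$ restricts to a trigonometric polynomial of degree at most $k$ on each great circle.
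By Bernstein's inequality, its derivative along the circle is at most $k\sup_{S^d}|f|$. The choice of $\cN$ then gives
\begin{equation}\label{eq:norming}
\sup_{S^d}|f|\le2\max_{\cN}|f| .
\end{equation}
Apply this to $f=\ip q{\Phi(\cdot)}$ for all $q$. By the separation theorem, every $\Phi(z)$ with $z\in S^d$ equals $\sum_{a\in\cN}\lambda_a\Phi(a)$ for some $\lambda$ with $\|\lambda\|_1\le2$.
Since $|\Phi(a)|=1$, Lemma~\ref{lem:noise} applies and gives $8W/\eps+\Phi(\bar x)\approx_\eps8W/\eps$. This proves privacy.

Because $e^{-\sigma^2}|\cN|\le1$, the same lemma gives
\begin{equation}\label{eq:varW}
\Var\ip qW\le(\sigma^2+2)|q|^2 .
\end{equation}
For a unit vector $u\in\R^d$, the error $\ip{\hat\mu_j-\mu_j}{u^{\otimes j}}$ equals $8|J|^{1/2}\ip qW/\eps$. Here $q$ is the tensor of Lemma~\ref{lem:trace} for the vector $(u,0)$, placed in the block of order $j+2s$.
The estimator is thus unbiased, with MSE at most
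\[
128\,|J|(\sigma^2+2)/\eps^2\lesssim|J|\,d\log(1+k)/\eps^2 .
\]
This also covers the release of $\mu_k$ with $J=\{k\}$.

It remains to bound $|J|$. If $j<j'$ are elements of $J$ with the same parity, then $j'$ does not cover $j$.
So $j'-j\ge\max\{1,j/\sqrt d\}$, and
\[
\frac{j'+\sqrt d}{j+\sqrt d}\ge1+\frac1{2\sqrt d}.
\]
Each parity class therefore contains $O(1+\Gamma)$ elements of $J$. Since $\Gamma\gtrsim1$, we get $|J|\lesssim\Gamma$.
\end{proof}

\section{Proofs for Section~\ref{sec:ext}}\label{app:ext}
\subsection{Proof of Corollary~\ref{cor:norm}}
\begin{proof}
In the swap model, multiplying an estimator by $|D|$ preserves privacy. The lower bound therefore follows from Theorem~\ref{thm:lower}(a), which was proved in that model for all $\eps\le2$.

For the upper bound, run Algorithm~\ref{alg:cube} and output $\hat r_\alpha=\clip(\hat\mu_\alpha/\hat\mu_0,[0,1])$, the point of $[0,1]$ nearest to the ratio.
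It minimizes $|r\hat\mu_0-\hat\mu_\alpha|$ over $r\in[0,1]$. With $E=|\hat\mu_0-\mu_0|+|\hat\mu_\alpha-\mu_\alpha|$,
\[
|D|\,|\hat r_\alpha-r_\alpha|=|\hat r_\alpha\mu_0-\mu_\alpha|\le|\hat r_\alpha\hat\mu_0-\hat\mu_\alpha|+E\le|r_\alpha\hat\mu_0-\hat\mu_\alpha|+E\le2E .
\]
Theorem~\ref{thm:cube} bounds $\E E^2$. In the swap model, run the algorithm with $\eps/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tensor}}
\begin{proof}
(a) Run Algorithm~\ref{alg:ball} with $J=\{k\}$. Then $\|W\|\le\sigma\|G\|+\sum_a|\xi_a|$, and $\E\sum_a|\xi_a|\le1$.
By \eqref{eq:norming}, $\|G\|$ is at most twice the largest absolute value of $|\cN|$ standard Gaussians, so $\E\|G\|\lesssim\sigma$.
Restriction to $\R^d$ does not increase the norm. The expected error is therefore $O(\sigma^2/\eps)=O(d\log(1+k)/\eps)$.

For the lower bound we use the standard packing argument, in the swap model with $\eps\le2$.
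Let $\mathcal P$ be a maximal set of unit vectors with $\ip uv^2\le1-1/(2k)$ for distinct $u,v\in\mathcal P$.
By \eqref{eq:cap}, $|\mathcal P|\ge(2k)^{(d-1)/2}$. Also $\|u^{\otimes k}-v^{\otimes k}\|\ge1-e^{-1/4}>1/5$.

Suppose that the expected error is at most $\eta$ on every dataset, and let $w=\lfloor20\eta\rfloor+1$.
On $w$ copies of $u\in\mathcal P$, the output lies within $w/10$ of $wu^{\otimes k}$ with probability at least $1/2$.
These events are disjoint, and each has probability at least $e^{-w\eps}/2$ on $w$ copies of $0$. Hence $w\eps\ge\log(|\mathcal P|/2)$.
This proves $\eta\gtrsim d\log(1+k)/\eps$ whenever $d\log(1+k)$ exceeds a large constant.
In the remaining case, compare $w'=\lceil1/\eps\rceil$ copies of a unit vector with $w'$ copies of $0$. Group privacy gives $w'\le(1+e^3)\eta$, which suffices.

(b) Run the same mechanism with $\eps/2$ and divide by $n$. The output is $T+E$, where $T=\mu_k/n$. By (a) and \eqref{eq:varW},
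\[
\E\|E\|\lesssim_k\frac d{\eps n},\qquad \E|E|\lesssim_k\frac{d^{(k+1)/2}}{\eps n}.
\]
Recall that $\|\cdot\|\le|\cdot|\le\|\cdot\|_*$. For the injective norm, output $T+E$ if $d/(\eps n)\le\tau$, and output $0$ otherwise.

For the other two norms, let $\hat T$ be the Euclidean projection of $T+E$ onto $\{S:\|S\|_*\le\tau\}$, and put $\Delta=\hat T-T$. Then $\|\Delta\|_*\le2\tau$, and the projection inequality gives
\[
|\Delta|^2\le\ip E\Delta\le\min\{|E|\,|\Delta|,\ 2\tau\|E\|\}.
\]
So $|\Delta|\le\min\{|E|,\sqrt{2\tau\|E\|},2\tau\}$, which yields the Frobenius bound after taking expectations.
Finally, splitting $\Delta$ into its $d^{k-1}$ fibers and applying the Cauchy--Schwarz inequality gives $\|\Delta\|_*\le d^{(k-1)/2}|\Delta|$. This yields the projective bound.
\end{proof}

\end{document}
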